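\documentclass[reqno,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\dg}{d_{\mathrm{g}}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\mo}{\mu_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddb}{\partial\overline{\partial}}
\newcommand{\db}{\overline{\partial}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[On the gap metric and the chordal metric]{On the gap metric and the chordal metric: a sharp Dini test, and a logarithmic comparison for single input plants}
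\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, how large the gap between two plants stabilizable over $H^\infty$ can be if their values are at chordal distance at most $\eps$ throughout the right half plane. If the nominal plant has optimal stability margin at least $\mu$, the worst gap is $\min\{1,\eps\log(e/\mu)\}$ for plants with one input, and $\min\{1,\eps/\mu\}$ for plants with several inputs. For a single input nominal plant of McMillan degree at most $n$, it is $\min\{1,\eps\sqrt n\}$. The logarithmic bound comes from a sharp Dini-type test, which involves no stability margin and has a version for plants of every size. The same construction shows that Treil's integral condition in Wolff's problem on ideals of $H^\infty$ is necessary, even for data in the Wiener--Laplace algebra $\calA_+$.
\end{abstract}

\maketitle

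\section{Introduction}

Let $R$ be a ring of stable transfer functions, and let the plant $P$ be a matrix over its field of fractions. The {\em stabilization problem} asks for a controller $C$ for which
$$
H(P,C):=\begin{bmatrix} P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
has entries in $R$. We take $R=H^\infty$. This ring contains the stable rational functions, and also the algebra $\calA_+$ of Laplace transforms of finite measures on $[0,\infty)$ without singular continuous part. Since a model is never exact, $C$ should also work for plants near $P$, and so a metric on plants is needed.

The {\em gap metric} $\dg$ \cite{ZamElS} compares the graphs of two plants as subspaces of $H^2$. It gives robustness theorems even for nonlinear and time-varying controllers \cite{GeoSmi97}, but evaluating it means solving an $H^\infty$ optimization problem. Two other metrics are read off from the chordal distance $\kappa(s)$ between the values $P_1(s)$ and $P_2(s)$. Vinnicombe's {\em $\nu$-metric} $d_\nu$ \cite{Vin} is the supremum of $\kappa$ over the imaginary axis, subject to a winding number condition. The {\em chordal metric} $\dc$, or pointwise gap \cite{ElS,QiuDav}, is the supremum of $\kappa$ over the whole right half plane.

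The usual comparisons between these metrics lose a factor $\mo(P_1)$, the optimal stability margin. Vinnicombe proved that $\mo(P_1)\dg\le d_\nu\le \dg$ for rational plants. Sasane \cite{Sas0} obtained this for scalar plants over $\calA_+$, with the $\nu$-metric of \cite{BalSas}. Rupp and Sasane \cite{RupSas} compared that metric with a second extension \cite{Sas}, which looks at the plants inside the half plane. Their estimates, again for scalar plants, carry the same factor. They also exhibited two delay plants that are close on the imaginary axis but have $\kappa=1$ at interior points. The chordal metric is known to induce the gap topology on rational plants \cite{QiuDav,DoeSch} and on scalar stabilizable plants \cite{Par}, and Vinnicombe's argument gives the first of the inequalities
\begin{equation}\label{eq_old}
\mo(P_1)\,\dg(P_1,P_2)\le \dc(P_1,P_2)\le \frac{\dg(P_1,P_2)}{\mo(P_1)} .
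\end{equation}
The example in \cite{RupSas} shows that the second is sharp within a factor $2$: a small gap says little about the values at interior points.

We study the converse question: how much does closeness at all interior points say about the gap? For plants with one input and any number of outputs, we prove
\begin{equation}\label{eq_new}
\dg(P_1,P_2)\le C\,\log\frac{e}{\mo(P_1)}\;\dc(P_1,P_2),
\end{equation}
which is exponentially better than \eqref{eq_old}. The logarithm is of the right order. If $P_1$ is rational of degree $n\ge 1$, it can be replaced by $\sqrt n$, and this too is of the right order. With two or more inputs, the constant $1/\mo(P_1)$ cannot be improved at all. Behind \eqref{eq_new} lies a sharp test which involves no margin, and which has a version for plants of every size (Theorem~\ref{thm_dini}). It bounds the gap by a Dini integral, which records how small $\kappa$ is at the points where the coprime factors of $P_1$ nearly lose rank.

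For small perturbations our question becomes Wolff's problem on ideals: for which nondecreasing $\omega$ does $|h|\le |f|^2\omega(|f|)$ force $h$ into the ideal of $H^\infty$ generated by the entries of $f$, where $|f|\le 1$? Treil showed that $\omega=1$ fails \cite{Tre02}, and that every bounded $\omega$ with $\int_0^1\omega(r)\,dr/r<\infty$ works \cite{Tre07}. Our examples show that his condition is also necessary.

The definitions and precise statements are in Section~\ref{sec_recap}. The examples are in Section~\ref{sec_examples}. They start from a pair of lacunary series whose terms dominate in turn, a device of Ramey and Ullrich \cite{RamUll}, and perturb it by antianalytic factors. The upper bounds are proved in Section~\ref{sec_upper}. There we use the methods of Wolff and Uchiyama for the corona theorem, with a weight in the spirit of \cite{Tre07} and the determinant used in \cite{TreWic}. The gain for one input comes from passing to a logarithm and using Calabi's diastasis \cite{Cal}.

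\section{Recap of the two metrics, and statement of the results}\label{sec_recap}

Except in Subsection~\ref{subsec_ideals}, we work on the unit disk $\mD$ via $s=(1+z)/(1-z)$. All the quantities below are unchanged by this substitution. The unit circle $\mT$ carries normalized Lebesgue measure, and $|\cdot|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le CB$ with an {\em absolute} constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\subsection{The notation $\mS(p,m)$, $G$, $\delta$}
$\mS(p,m)$ is the set of plants with $m$ inputs and $p$ outputs that are stabilizable over $H^\infty$. Such a plant has a coprime factorization $P=ND^{-1}$ \cite{Smi}, which can be normalized. This means that
$$
G=\begin{bmatrix}N\\ D\end{bmatrix}
$$
has a left inverse over $H^\infty$, and $G^*G=I$ almost everywhere on $\mT$. The matrix $G$ is unique up to a constant unitary right factor. We set
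$$
\delta(z):=\big(\det G(z)^*G(z)\big)^{1/2}\in(0,1]\qquad(z\in\mD).
$$
If $m=1$, then $\delta=|G|$. Objects attached to a plant $P_j$ carry the index $j$.

\subsection{The optimal stability margin}
$\mo(P)$ is the supremum of $\|H(P,C)\|_\infty^{-1}$ over all stabilizing $C$. For such a $C$ we have $H(P,C)=GX$, where $X$ is a left inverse of $G$ over $H^\infty$, and
$$
1/\mo(P)=\inf\{\|X\|_\infty: X\textrm{ over }H^\infty,\ XG=I\};
$$
see \cite{GeoSmi90}. For $m=1$, the corona theorem gives a left inverse of norm $\lesssim\tau^{-2}\log(e/\tau)$, where $\tau=\inf\delta$; see \cite{TreWic}. Hence
\begin{equation}\label{eq_corona}
(\inf\delta)^3\lesssim\mo(P)\le\inf\delta\qquad(m=1).
\end{equation}

\subsection{The gap metric}
\begin{definition}
The {\em graph} of $P$ is the closed subspace $\calG=GH^2(\mC^m)$ of $H^2(\mC^{p+m})$. The gap $\dg(P_1,P_2)$ is the norm of the difference of the orthogonal projections onto $\calG_1$ and $\calG_2$.
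\end{definition}

Equivalently, $\dg$ is the supremum of the distances from a unit vector in either graph to the other graph. If $Q$ is invertible over $H^\infty$, then
\begin{equation}\label{eq_Q}
\dg(P_1,P_2)\le\|G_2-G_1Q\|_\infty .
\end{equation}
Indeed, $G_2f\mapsto G_1Qf$ is a bijection of $\calG_2$ onto $\calG_1$, and the sine of the angle between the lines through a vector and its image is at most the right-hand side.

\subsection{The chordal metric}
\begin{definition}
Let $\Pi(z)$ be the orthogonal projection of $\mC^{p+m}$ onto the range of $G(z)$. Away from the poles, this range is the graph of the matrix $P(z)$. We set
$$
\kappa(z):=\|\Pi_1(z)-\Pi_2(z)\|,\qquad \dc(P_1,P_2):=\sup_{z\in\mD}\kappa(z).
$$
\end{definition}

The two ranges have the same dimension, so $\kappa=\|(I-\Pi_1)\Pi_2\|=\|(I-\Pi_2)\Pi_1\|$. For scalar plants,
$$
\kappa=\frac{|P_1-P_2|}{\sqrt{1+|P_1|^2}\sqrt{1+|P_2|^2}}.
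$$

\begin{proposition}\label{prop_old}
The inequalities \eqref{eq_old} hold for all $P_1,P_2\in\mS(p,m)$.
\end{proposition}

\begin{proof}
Let $H=H(P_1,C)=G_1X$ be stable, and put $\gamma=\dc\|H\|_\infty$. We show that $\dg\le\gamma$, and may assume that $\gamma<1$. As $H(z)$ is a projection onto the range of $G_1(z)$, we have $\|I-H(z)\|=\|H(z)\|$. So $|v-H(z)v|\le\gamma|v|$ for $v$ in the range of $G_2(z)$. Thus $Q=XG_2$ satisfies $\|G_2-G_1Q\|_\infty\le\gamma$, and $Q(z)$ is bounded below uniformly in $z$. Now \eqref{eq_Q} applies.

For the second inequality, let $k_z$ be the normalized reproducing kernel of $H^2$ and let $|c|=1$. The unit vector $G_1ck_z$ is within $\dg$ of $\calG_2$. Evaluating at $z$, we see that $G_1(z)c$ is within $\dg$ of the range of $G_2(z)$. Finally, $|G_1(z)c|\ge\mo(P_1)$.
\end{proof}

\subsection{The results}
For a nondecreasing $\omega:(0,1]\to[0,1]$, set
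$$
J(\omega):=\omega(1)+\int_0^1\frac{\omega(r)}{r}\,dr\in[0,\infty].
$$

\begin{theorem}\label{thm_dini}
Fix $p,m\ge1$ and such an $\omega$. Consider all pairs $P_1,P_2\in\mS(p,m)$ which satisfy, for every $z\in\mD$,
\begin{equation}\label{eq_hyp}
\kappa(z)\le\begin{cases}\omega(\delta_1(z))&\textrm{if }m=1,\\ \delta_1(z)\,\omega(\delta_1(z))&\textrm{if }m\ge2.\end{cases}
\end{equation}
Then $\sup\dg(P_1,P_2)\asymp\min\{1,J(\omega)\}$.
\end{theorem}

\begin{theorem}\label{thm_comp}
Fix $p,m\ge1$, $0<\eps\le1$, $0<\mu<1$ and an integer $n\ge1$. Take the suprema below over pairs $P_1,P_2\in\mS(p,m)$ with $\dc(P_1,P_2)\le\eps$.
\begin{enumerate}
\item If $m=1$, then
$$\sup\{\dg(P_1,P_2):\mo(P_1)\ge\mu\}\asymp\min\{1,\eps\log(e/\mu)\}.$$
\item If $m=1$, then, with $\deg$ denoting the McMillan degree,
$$\sup\{\dg(P_1,P_2):P_1\textrm{ rational},\ \deg P_1\le n\}\asymp\min\{1,\eps\sqrt n\}.$$
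\item If $m\ge2$, then
$$\frac{\eps}{\sqrt{\eps^2+\mu^2}}\le\sup\{\dg(P_1,P_2):\mo(P_1)\ge\mu\}\le\min\Big\{1,\frac\eps\mu\Big\},$$
and the supremum of $\dg(P_1,P_2)$ over rational plants of degree at most $3$ equals $1$.
\end{enumerate}
\end{theorem}

All the lower bounds in these two theorems are obtained with real rational plants that are proper in the variable $s$.

\begin{theorem}\label{thm_ideal}
Let $\omega:(0,1]\to[0,1]$ be nondecreasing with $J(\omega)=\infty$. Then there are $f_1,f_2,h\in\calA_+$ such that $f=(f_1,f_2)$ and $h$ satisfy
$$
0<|f|\le1,\qquad|h|\le|f|^2\omega(|f|)
$$
in the open right half plane, but $h\notin f_1H^\infty+f_2H^\infty$.
\end{theorem}

\section{Examples of $P_1,P_2$ for which $\dg$ is much larger than $\dc$}\label{sec_examples}

Appending zero rows or columns to both plants changes none of $\dg$, $\kappa$, $\delta$, $\mo$ or the degree. So it is enough to give scalar examples for $m=1$, and $1\times2$ examples for $m\ge2$. Also, for constant plants we have $\delta=\mo=1$ and $\dg=\dc$. This takes care of the lower bounds whenever $J(\omega)/\omega(1)$, $\log(e/\mu)$ or $n$ is below a given absolute constant.

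\subsection{Two pairs of polynomials}
Fix an integer $\ell\ge1$, positive integers $N_1,\dots,N_\ell$, and numbers
$$
\tfrac12=r_0<r_1<\dots<r_\ell<r_{\ell+1}=1,\qquad0<\eps_1\le\dots\le\eps_\ell\le\tfrac18 .
$$
Put $\eps_{\ell+1}=\eps_\ell$, $S=\eps_1+\dots+\eps_\ell$ and $w_i(z)=(z/r_i)^{N_i}$. Assume that
\begin{equation}\label{eq_data}
S\le1,\qquad w_i(r_{i+1})\ge8,\qquad w_i(r_{i-1})\le\eta:=\min\Big\{\frac18,\frac{\eps_1}{\eps_\ell}\Big\}
\end{equation}
for $1\le i\le\ell$. For $0\le k\le\ell$, set
$$
T_k=\frac{w_1\cdots w_k}{(w_1\cdots w_\ell)(1)},\qquad b_k=\prod_{i=1}^k\Big(1+\frac{\eps_i}{z}\Big).
$$
Let $\be_k$ alternate between the two standard basis vectors of $\mC^2$, with $\be_\ell$ the second one, and define
$$
F=\begin{bmatrix}F_1\\F_2\end{bmatrix}=\sum_{k=0}^\ell T_k\be_k,\qquad E=\begin{bmatrix}E_1\\E_2\end{bmatrix}=\sum_{k=0}^\ell b_kT_k\be_k .
$$
Both are polynomials with real coefficients, of degree at most $N_1+\dots+N_\ell$. We cover the closed disk by the zones $Z_0=\{|z|\le r_1\}$ and $Z_k=\{r_k\le|z|\le r_{k+1}\}$, $1\le k\le\ell$.

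On $Z_k$ the vector $E$ will be nearly $b_kF$. The chordal distance does not see this scalar factor. The gap does see the antianalytic part of $b_\ell$, to which every zone has contributed.

\begin{lemma}\label{lem_poly}
On $Z_k$ we have
$$
\tfrac23|T_k|\le|F|\le4|T_k|,\qquad|b_k|\asymp1,\qquad|E-b_kF|\lesssim\eps_{k+1}|F| .
$$
Moreover, $\dist_{H^2}(E,FH^2)\ge\frac23S-C\eps_\ell$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
By \eqref{eq_data}, on $Z_k$ we have
\begin{equation}\label{eq_dom}
|T_j|\le8^{-(k-j-1)}|T_k|\quad(j<k),\qquad|T_j|\le\eta^{j-k-1}|T_k|\quad(j>k).
\end{equation}
So $\sum_j|T_j|\le4|T_k|$. The terms with $j\ne k$ and $j\equiv k\pmod 2$ add up to at most $\frac{16}{63}|T_k|$. Hence the component of $F$ containing $T_k$ has modulus at least $\frac23|T_k|$.

Let $|z|\ge\frac12$. As $S\le1$, we have $|b_j|\asymp1$ and $|b_j-b_k|\lesssim|j-k|\,\eps_{\max\{j,k\}}$. Together with \eqref{eq_dom} and $\eta\eps_\ell\le\eps_1$, this gives
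$$
|E-b_kF|\le\sum_j|b_j-b_k||T_j|\lesssim\eps_{k+1}|T_k| .
$$
For $|z|<\frac12$ we have $k=0$, $b_0=1$ and $T_0$ constant. The estimate then follows from the maximum principle for $E-F$.

On $\mT$ we have $\frac23\le|F|\le4$, and the coefficient of $z^{-1}$ in $b_\ell$ is $S$. So for every $f\in H^2$,
$$
\|E-fF\|_2\ge\tfrac23\|b_\ell-f\|_2-C\eps_\ell\ge\tfrac23S-C\eps_\ell .\qedhere
$$
\end{proof}

\begin{proposition}\label{prop_ex}
There are absolute constants $\eps_0,K>0$ with the following property. Suppose that $\eps_\ell\le\min\{\eps_0,S/K\}$, put $h=F_2E_1-F_1E_2$, and consider either of the pairs
\begin{align*}
\textrm{\em (a)}\quad&P_1=F_1/F_2,&&P_2=E_1/E_2;\\
\textrm{\em (b)}\quad&P_1=\begin{bmatrix}F_1/F_2&0\end{bmatrix},&&P_2=\begin{bmatrix}F_1/F_2&h/F_2\end{bmatrix}.
\end{align*}
These plants have no poles on $\mT$, and $\dg(P_1,P_2)\gtrsim S$. On $Z_k$ we have $\delta_1\ge|T_k|/6$, and
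$$
\kappa\lesssim\eps_{k+1}\ \textrm{ in case {\em (a)}},\qquad\kappa\lesssim\eps_{k+1}\delta_1\ \textrm{ in case {\em (b)}}.
$$
\end{proposition}

\begin{proof}
If $\eps_0$ is small, Lemma~\ref{lem_poly} and its proof show that $F$ and $E$ have no zeros in the closed disk, and that $F_2$ and $E_2$ have none on $\mT$. In both cases $\delta_1=|F|/|O|$, where $O$ is the outer function with $|O|=|F|$ on $\mT$. Since $\frac23\le|O|\le4$, we get $\delta_1\asymp|F|$ and $\delta_1\ge|T_k|/6$. If $K$ is large, then $\dist(E,FH^2)\ge S/2$.

In case (a), $\kappa\le|E-b_kF|/|E|\lesssim\eps_{k+1}$. Also $\calG_1=FH^2$, $E\in\calG_2$ and $\|E\|_\infty\lesssim1$. So $\dg\gtrsim S$.

In case (b), the pointwise graphs are the kernels of the rows $[-F_2,F_1,0]$ and $[-F_2,F_1,h]$. Therefore
$$
\kappa\le|h|/|F|\le|E-b_kF|\lesssim\eps_{k+1}\delta_1 .
$$
If $(y,u_1,u_2)\in\calG_2$, then $F_2y-F_1u_1=hu_2$, which says that $(y,u_1)-u_2E\in FH^2$. Hence
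$$
S/2\le\|(y,u_1)\|_2+\|E\|_\infty\|u_2-1\|_2 .
$$
So the unit vector $(0,0,1)\in\calG_1$ is at distance $\gtrsim S$ from $\calG_2$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm_dini}}
Take $w_i=16z^{q^i}$, that is, $N_i=q^i$ and $r_i=16^{-1/q^i}$. Whatever the positive numbers $\eps_i$ are, the conditions on the $w_i$ in \eqref{eq_data} hold for a large integer $q\ge8$. Since $q+\dots+q^k\le2q^k$, we have $|T_k|\ge16^{k-\ell-2}$ on $Z_k$, and so
\begin{equation}\label{eq_depth}
\delta_1\ge16^{k-\ell-3}\quad\textrm{on }Z_k .
\end{equation}

Put $\omega_j=\omega(16^{-j})$. Then $J(\omega)\lesssim\omega(1)+\sum_{j\ge4}\omega_j$. If the last sum is at most $K\omega(1)$, constant plants suffice. Otherwise choose $\ell$ such that $\omega_{\ell+3}>0$ and
$$
\Sigma:=\omega_4+\dots+\omega_{\ell+3}\ge K\omega(1),\qquad\Sigma\gtrsim\min\{1,J(\omega)\}.
$$
Let $\eps_i=\theta\omega_{\ell+4-i}$ with $\theta=\min\{\theta_0,1/\Sigma\}$, where $\theta_0$ is a small absolute constant. Then $S=\theta\Sigma\le1$ and $\eps_\ell\le\min\{\eps_0,S/K\}$. By \eqref{eq_depth}, $\eps_{k+1}\le\theta_0\,\omega(\delta_1)$ on $Z_k$. So the pairs in Proposition~\ref{prop_ex} satisfy \eqref{eq_hyp}, and their gap is $\gtrsim S\gtrsim\min\{1,J(\omega)\}$. \qed

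\subsection{The lower bounds in Theorem~\ref{thm_comp}}
For (1) and (2) we use case (a) with $\ell\ge K$ and all $\eps_i$ equal to $\min\{\theta_0\eps,1/\ell\}$. This gives $\dc\le\eps$ and $\dg\gtrsim\min\{1,\ell\eps\}$.

For (1), take the $w_i$ of the previous subsection and $\ell=\lfloor\frac1{20}\log(1/\mu)\rfloor$. By \eqref{eq_corona} and \eqref{eq_depth}, $\mo(P_1)\gtrsim16^{-3\ell}\ge\sqrt\mu$. So $\mo(P_1)\ge\mu$ and $\ell\ge K$ once $\mu$ is below an absolute constant.

For (2), take $r_i=2^{-1+i/(\ell+1)}$ and $N_i=3(\ell+1)$. Then $w_i(r_{i\pm1})=8^{\pm1}$, so \eqref{eq_data} holds. Both plants have degree at most $3\ell(\ell+1)$. For large $n$ we may therefore take $\ell\asymp\sqrt n$.

For (3), let $N\ge2$, $\rho=\sqrt{1-\mu^2}$ and $t=\eps\mu^{1/(N-1)}$, and put
$$
P_1=\begin{bmatrix}\dfrac{\mu}{\rho z^N}&0\end{bmatrix},\qquad P_2=\begin{bmatrix}\dfrac{\mu}{\rho z^N}&\dfrac{t}{\rho z}\end{bmatrix}.
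$$
The columns of $G_1$ are $(\mu,\rho z^N,0)$ and $(0,0,1)$. So $G_1$ has a constant left inverse of norm $1/\mu$, and $\mo(P_1)\ge\mu$. The pointwise graphs are the kernels of $[-\rho z^N,\mu,0]$ and $[-\rho z^N,\mu,tz^{N-1}]$. Hence
$$
\kappa(z)\le\frac{t|z|^{N-1}}{\max\{\mu,|z|^N\}}\le\eps,
$$
as one sees by treating $|z|^{N-1}\le\mu$ and $|z|^{N-1}\ge\mu$ separately.

Elements of $\calG_2$ satisfy $\rho z^Ny=\mu u_1+tz^{N-1}u_2$. Comparing the coefficients of $z^{N-1}$ shows that $(0,\mu z^{N-1},t)$ is orthogonal to $\calG_2$. As $(0,0,1)\in\calG_1$, we obtain $\dg\ge t/\sqrt{t^2+\mu^2}$. Letting $N\to\infty$ gives the first claim. Taking $N=3$ and letting $\mu\to0$ gives the second. \qed

\subsection{Proof of Theorem~\ref{thm_ideal}}\label{subsec_ideals}
We repeat the construction in the half plane, with infinitely many zones. Put $\eps_i=\omega(16^{-i-3})$ for $i\ge0$. These numbers are positive and nonincreasing, and their sum diverges. Choose $0=x_0<x_1<x_2<\cdots$ such that, for $i\ge1$,
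$$
x_{i+1}\ge8x_i,\qquad w_i(x_{i+1})\le\eps_{i+1}^2,\qquad\textrm{where }w_i(s):=16^{1-s/x_i}.
$$
Set $T_k=16^{-k}\prod_{i>k}16^{-s/x_i}$, so that $T_{i-1}=w_iT_i$. With $\be_k$ alternating as before, $F=\sum_{k\ge0}T_k\be_k$ has entries in $\calA_+$. On the strip $Z_k=\{x_k\le\textrm{Re}\,s\le x_{k+1}\}$ we have
$$
|w_i|\le\tfrac18\ \ (i<k),\qquad|w_k|\le1\le|w_{k+1}|,\qquad|w_i|\ge8\ \ (i>k+1).
$$
As in Lemma~\ref{lem_poly}, $\frac23|T_k|\le|F|\le4|T_k|$ there. Also $16^{-k-2}\le|T_k|\le16^{-k}$. Thus $f=F/4$ satisfies $0<|f|\le1$, and $\eps_k\le\omega(|f|)$ on $Z_k$.

Split the positive integers into consecutive finite blocks, so that the sum $S_j$ of the $\eps_i$ over the $j$th block tends to infinity. Let $t_j$ be the largest $x_i$ in that block. For $i$ in the $j$th block put $a_i(s)=\eps_i4^{s/t_j}$, and define
$$
b_k=a_1+\dots+a_k,\qquad E=\sum_{k\ge0}b_kT_k\be_k,\qquad h_0=\det(F,E).
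$$
The series for $E$ converges uniformly on each strip. Moreover, $h_0$ is a sum of terms $\pm(b_l-b_k)T_kT_l$ with $k<l$. For $i>k$, the function $a_iT_k$ has the form $ce^{-\tau s}$ with $\tau\ge0$ and $|c|\le16^{-k}$. So $h_0\in\calA_+$.

We claim that
\begin{equation}\label{eq_inf}
|E-b_kF|\lesssim\eps_k|F|\quad\textrm{on }Z_k .
\end{equation}
Note that $|a_i|\le4\eps_i|w_i|^{-1/2}$. For $i>k$ this is at most $4\eps_k$, which handles the terms $(b_l-b_k)T_l$ with $l>k$. For $l<i\le k$ it gives
$$
|a_iT_l|\le4\eps_i|w_{l+1}\cdots w_k|^{1/2}|T_k| .
$$
If $l=k-1$, this is at most $4\eps_k|T_k|$. If $l\le k-2$, it is at most $4\eps_k8^{-(k-l-2)/2}|T_k|$, because $|w_{k-1}|\le\eps_k^2$. Summing proves \eqref{eq_inf}. Hence a small positive multiple $h$ of $h_0$ satisfies $|h|\le|f|^2\omega(|f|)$.

Suppose that $h$ lies in the ideal. Then $h_0=\det(F,X)$ for a bounded holomorphic $X$. Since $F$ has no zeros, $E-X=QF$ with $Q$ holomorphic. By \eqref{eq_inf}, there is an $M$ such that
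$$
|Q-b_k|\le16^kM\quad\textrm{on }Z_k\qquad(k\ge0).
$$
Fix $j$, and average $Q(s)4^{-s/t_j}$ over the segment from $x-iR$ to $x+iR$. By Cauchy's theorem, the averages for two values of $x>0$ differ by $o(1)$ as $R\to\infty$. For $x<x_1$ they have modulus at most $M$, since $b_0=0$. For $x=x_k$, with $k$ beyond the $j$th block, they are within $16^kM4^{-x_k/t_j}+o(1)$ of $S_j$. Letting $R\to\infty$ and then $k\to\infty$, we get $S_j\le M$ for all $j$. This is a contradiction. \qed

\section{Estimating $\dg$ by the chordal distance}\label{sec_upper}

The upper bound in Theorem~\ref{thm_comp}(3) is contained in Proposition~\ref{prop_old}. The one in Theorem~\ref{thm_comp}(1) follows from Theorem~\ref{thm_dini} with $\omega=\eps\mathbf 1_{[\mu,1]}$, since $\delta_1\ge\mu$ by \eqref{eq_corona}. It remains to prove the upper bounds in Theorem~\ref{thm_dini} and Theorem~\ref{thm_comp}(2).

In Theorem~\ref{thm_dini} we may assume that $\omega(1)>0$, and that $J=J(\omega)$ is below a small absolute constant. In particular, $\dc\le J\le\frac13$.

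\subsection{A weighted Laplacian estimate}
Let $d\lambda=\frac2\pi\log\frac1{|z|}\,dA$, where $dA$ is area measure. For $V$ smooth on the closed disk, Green's formula reads
$$
\int_\mT V-V(0)=\int_\mD\ddb V\,d\lambda .
$$
It gives $\int|f'|^2d\lambda\le\|f\|_2^2$ for $f\in H^2$. It also gives {\em Uchiyama's lemma}: if $V$ is real, $|V|\le M$ and $\ddb V\ge0$, then
\begin{equation}\label{eq_uch}
\int_\mD|f|^2\,\ddb V\,d\lambda\le e^2M\|f\|_2^2
\end{equation}
for scalar or vector-valued $f\in H^2$. Indeed, $\ddb(e^{V/M}|f|^2)\ge M^{-1}e^{V/M}|f|^2\ddb V$.

We next smooth the function $\psi(t)=\omega(e^{-t/2})$, $t\ge0$. With $t_0=0$ and $t_j=2^{j-1}$ for $j\ge1$, put
$$
\Psi(t)=4\sum_{j\ge0}\psi(t_j)(1+2^{-j}t)^{-2}.
$$
On $[t_j,2^j]$ the $j$th term is at least $\psi$, and $\sum_j2^j\psi(t_j)\lesssim J$ by monotonicity. So $\Psi$ is positive and decreasing, and
\begin{equation}\label{eq_Psi}
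\psi\le\Psi\lesssim J,\qquad\int_0^\infty\Psi\lesssim J,\qquad|\Psi'|\le\frac{2\Psi}{1+t},\qquad|\Psi''|\le\frac{6\Psi}{(1+t)^2}.
\end{equation}

\begin{lemma}\label{lem_weight}
Let $u\ge0$ be smooth on the closed disk, with $\ddb u=-\alpha^2$ for a function $\alpha\ge0$. Write $\Psi$ for $\Psi(u)$. There is a smooth real $U$ with
$$
|U|\lesssim J,\qquad\ddb U\ge\Psi\alpha^2,
$$
which has the following property. Let $Y\ge0$ be smooth, and suppose that at some point, for some $\beta\ge0$,
\begin{equation}\label{eq_Y}
|\partial Y|\le2(\beta\sqrt Y+\alpha Y),\qquad\ddb Y\ge\tfrac12\beta^2-8\alpha^2Y .
\end{equation}
Then at that point, with an absolute constant $C_0$,
$$
\frac{\beta^2}{4\Psi}\le\ddb\Big(\frac Y\Psi\Big)+C_0\frac Y{\Psi^2}\,\ddb U .
$$
\end{lemma}

\begin{proof}
Define $B$ by $B(0)=0$ and $B'(t)=\Psi(t)+\int_t^\infty\Psi(x)(1+x)^{-2}dx$. Then $\Psi\le B'\le2\Psi$ and $-B''\ge\Psi/(1+t)^2$. Put $U=-B(u)$ and $\gamma=|\partial u|/(1+u)$. We have $|U|\lesssim J$, and
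$$
\ddb U=B'(u)\alpha^2-B''(u)|\partial u|^2\ge\Psi(\alpha^2+\gamma^2).
$$
By \eqref{eq_Psi}, $|\partial(1/\Psi)|\le2\gamma/\Psi$ and $|\ddb(1/\Psi)|\le(14\gamma^2+2\alpha^2)/\Psi$. Therefore
\begin{align*}
\Psi\,\ddb(Y/\Psi)&\ge\tfrac12\beta^2-8\alpha^2Y-8\gamma(\beta\sqrt Y+\alpha Y)-(14\gamma^2+2\alpha^2)Y\\
&\ge\tfrac14\beta^2-C_0(\alpha^2+\gamma^2)Y .\qedhere
\end{align*}
\end{proof}

\subsection{Plants with one input}
Let $m=1$ and $\dc\le\frac13$. The function $G_1^*G_2/|G_1|^2$ is then bounded and bounded away from zero on $\mD$. Let $\phi$ be a smooth logarithm of it, and write $\phi_r(z)=\phi(rz)$.

\begin{lemma}\label{lem_phase}
If $\dist_{L^\infty(\mT)}(\phi_r,H^\infty)\le\sigma$ for all $r<1$, then $\dg\le\dc+e^\sigma-1$.
\end{lemma}

\begin{proof}
Choose $g_r\in H^\infty$ with $|\phi_r-g_r|\le\sigma$ on $\mT$, and put $Q_r=e^{g_r}$. The functions $Q_r^{\pm1}$ are bounded uniformly in $r$. Since $G_1e^\phi=\Pi_1G_2$, we have
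$$
|G_2(rz)-G_1(rz)Q_r(z)|\le\dc+e^\sigma-1
$$
on $\mT$, and hence on $\mD$. Apply \eqref{eq_Q} to a locally uniform limit of the $Q_r$ along a sequence $r\to1$.
\end{proof}

Put $u=-\log|G_1|^2$, and let $Y=-\log(1-\kappa^2)$ be the diastasis. We compute derivatives at a point $z_0$. After a constant unitary change of coordinates, $G_1$ and $G_2$ are, near $z_0$, nonvanishing holomorphic multiples of $(1,x)$ and $(1,y)$. Here $x,y$ are holomorphic and $\mC^p$-valued, and $x(z_0)=0$. Then
\begin{align*}
\phi&=\log(1+x^*y)-\log(1+|x|^2)+\textrm{a holomorphic function},\\
Y&=\log(1+|x|^2)+\log(1+|y|^2)-\log|1+x^*y|^2 .
\end{align*}
At $z_0$, put $\alpha=|x'|$ and $\beta=|y'-x'|$. At that point $\ddb u=-\alpha^2$ and $|y|^2=\kappa^2/(1-\kappa^2)\le\frac18$, so that $Y\le|y|^2\le2Y$. Also $\db\phi=x'^*y$ and $\ddb\phi=x'^*(y'-x')$. Thus
\begin{equation}\label{eq_phi}
|\db\phi|^2\le2\kappa^2\alpha^2,\qquad|\ddb\phi|\le\alpha\beta .
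\end{equation}
Finally, at $z_0$,
\begin{align*}
\partial Y&=\frac{y^*(y'-x')-|y|^2y^*x'}{1+|y|^2},\\
\ddb Y&\ge|x'|^2+\frac{|y'|^2}{(1+|y|^2)^2}-2\,\textrm{Re}(x'^*y')\ge\beta^2-2|y|^2|y'|^2 .
\end{align*}
Since $|y'|^2\le2\alpha^2+2\beta^2$, the conditions \eqref{eq_Y} hold.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_dini} for $m=1$]
Fix $r<1$, and replace $G_j(z)$ by $G_j(rz)$ in the definitions of $\kappa,\phi,u,Y$. These functions become smooth on the closed disk, with $\kappa^2$ in place of $\kappa$, and the computation above still applies. We have $\kappa\le\psi(u)\le\Psi$, so $Y\le2\Psi^2$. Put
$$
V=Y/\Psi+(2C_0+1)U .
$$
By Lemma~\ref{lem_weight}, $|V|\lesssim J$ and
$$
\ddb V\ge\frac{\beta^2}{4\Psi}+\Psi\alpha^2\ge\alpha\beta .
$$
Hence \eqref{eq_phi} gives $|\ddb\phi|\le\ddb V$ and $|\db\phi|^2\lesssim J\,\ddb V$.

We finish with Wolff's duality argument \cite[Chapter VIII]{Gar}. Let $f$ be a polynomial with $f(0)=0$ and $\|f\|_1=1$. Write $f=f_1f_2$ with $f_1,f_2$ unit vectors in $H^2$. By Green's formula,
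$$
\int_\mT\phi f=\int_\mD\big(f_1f_2\,\ddb\phi+(f_1'f_2+f_1f_2')\,\db\phi\big)\,d\lambda .
$$
The Cauchy--Schwarz inequality and \eqref{eq_uch} bound each of the three terms by a constant times $J$. By duality, $\dist(\phi,H^\infty)\lesssim J$ on $\mT$. This holds for each $r$, so Lemma~\ref{lem_phase} gives $\dg\lesssim J$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_comp}(2)]
We may assume that $\eps\sqrt n\le\frac13$. The column $G_1$ is a scalar multiple of a zero-free polynomial vector $F$ of degree at most $n$. So
$$
\int_\mD\alpha^2dA\le\int_\mC\ddb\log|F|^2\,dA\le\pi n .
$$
By \eqref{eq_phi}, $\int_\mD|\db\phi_r|^2dA\le2\pi n\eps^2$. Carleman's inequality \cite{Vuk} states that $\int_\mD|f|^2dA\le\pi\|f\|_1^2$ for $f\in H^1$. For a polynomial $f$, Stokes' formula now gives
$$
\Big|\int_\mT\phi_r\,zf\Big|=\frac1\pi\Big|\int_\mD f\,\db\phi_r\,dA\Big|\le\eps\sqrt{2n}\,\|f\|_1 .
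$$
So Lemma~\ref{lem_phase} applies with $\sigma=\eps\sqrt{2n}$.
\end{proof}

\subsection{Plants with several inputs}
We prove the upper bound in Theorem~\ref{thm_dini} for $m\ge2$. Fix $r<1$, and write
$$
G(z)=G_1(rz),\quad G^+=(G^*G)^{-1}G^*,\quad\Pi=GG^+,\quad u=-\log\det G^*G .
$$
By spectral factorization, $G_2(rz)=W_r(z)O_r(z)$, where $W_r$ and $O_r^{\pm1}$ are holomorphic near the closed disk, and $W_r^*W_r=I$ on $\mT$. We have $\|O_r\|_\infty\le1$. As $G_2$ is left invertible, $\|O_r^{-1}\|_\infty$ is bounded uniformly in $r$.

\begin{lemma}\label{lem_hankel}
Let $f$ be a column and $g$ a row of $m$ polynomials, with $g(0)=0$ and $\|f\|_2=\|g\|_2=1$. Then $\big|\int_\mT gG^+W_rf\big|\lesssim J$.
\end{lemma}

\begin{proof}
Put $\xi=W_rf$, so that $\|\xi\|_2=1$, and define
$$
\Phi=gG^+\xi,\qquad L=e^{-u}g(G^*G)^{-1}g^*,\qquad Y=e^u|(I-\Pi)\xi|^2 .
$$
Since $G^*G\le I$, we have $L\le|g|^2$. By \eqref{eq_hyp}, $Y\le\Psi^2|\xi|^2$.

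Fix a point $z_0$. After a constant unitary change of coordinates, we have near $z_0$
$$
G=\begin{bmatrix}I\\X\end{bmatrix}M,\qquad\xi=\begin{bmatrix}\xi_1\\\xi_2\end{bmatrix},
$$
where $X$ and $M^{\pm1}$ are holomorphic and $X(z_0)=0$. The functions $v=(\det M)gM^{-1}$ and $y=(\xi_2-X\xi_1)/\det M$ are holomorphic, and
\begin{align*}
\Phi&=gM^{-1}\xi_1+v(I+X^*X)^{-1}X^*y,\\
L&=\det(I+X^*X)\;v(I+X^*X)^{-1}v^*,\\
Y&=\det(I+X^*X)^{-1}\;y^*(I+XX^*)^{-1}y .
\end{align*}
Put $a=X'(z_0)$, $\alpha^2=\textrm{trace}(a^*a)$ and $\beta=|y'(z_0)|$. Expanding to second order, we find that at $z_0$
\begin{gather*}
\ddb u=-\alpha^2,\qquad L=|v|^2,\qquad Y=|y|^2,\qquad\partial Y=y^*y',\\
\ddb\Phi=v'a^*y+va^*y',\\
\ddb L=|v'|^2+\alpha^2|v|^2-|av^*|^2\ge|v'|^2,\\
\ddb Y=\beta^2-\alpha^2|y|^2-|a^*y|^2\ge\beta^2-2\alpha^2Y .
\end{gather*}
So \eqref{eq_Y} holds. By Lemma~\ref{lem_weight} and $\Psi\lesssim J$,
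\begin{align*}
|\ddb\Phi|&\le J|v'|^2+\frac{\alpha^2Y}{J}+\Psi\alpha^2L+\frac{\beta^2}{4\Psi}\\
&\le J\,\ddb L+\ddb(Y/\Psi)+C(|\xi|^2+|g|^2)\,\ddb U
\end{align*}
with an absolute constant $C$. The two ends of this inequality do not depend on the coordinates, so it holds on the whole disk.

Integrate against $d\lambda$. By Green's formula, the first two terms contribute at most $J\int_\mT L+\int_\mT Y/\Psi\lesssim J$. By \eqref{eq_uch}, the last term also contributes $\lesssim J$. Since $\Phi(0)=0$, we get $|\int_\mT\Phi|\lesssim J$.
\end{proof}

Lemma~\ref{lem_hankel} says that the Hankel operator with symbol $G^+W_r$ has norm $\lesssim J$. By the matrix Nehari theorem \cite[Chapter 2]{Pel}, this norm is the $L^\infty$ distance from the symbol to the matrices over $H^\infty$. The symbol is continuous, so by taking Fej\'er means we obtain a polynomial matrix $Q_r$ with $\|G^+W_r-Q_r\|\lesssim J$ on $\mT$. Consequently
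\begin{equation}\label{eq_last}
\|W_r-GQ_r\|_\infty\le\dc+\sup_\mT\|G^+W_r-Q_r\|\lesssim J .
\end{equation}

We check that $Q_r$ is invertible. On $\mT$ we have $|G^+W_rc|\ge|\Pi W_rc|\ge\frac9{10}|c|$ for $c\in\mC^m$. Since $J$ is small, all the matrices on the segment from $G^+W_r$ to $Q_r$ have inverses of norm at most $2$ on $\mT$. As $\kappa<1$, the function $\det G^+W_r$ has no zeros on the closed disk. So $\det Q_r$ has winding number zero. Hence $Q_r$ is invertible over $H^\infty$, with $\|Q_r^{-1}\|_\infty\le2$. By \eqref{eq_last} and the left invertibility of $G_1$, the $Q_r$ are also uniformly bounded.

Multiply \eqref{eq_last} on the right by $O_r$, and let $Q$ be a locally uniform limit of $Q_rO_r$ along a sequence $r\to1$. Then $Q$ is invertible over $H^\infty$ and $\|G_2-G_1Q\|_\infty\lesssim J$. By \eqref{eq_Q}, $\dg\lesssim J$. This completes the proofs of Theorems~\ref{thm_dini} and~\ref{thm_comp}. \qed

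\begin{remark}
Our results describe the worst plant in a class. Apart from Theorem~\ref{thm_comp}(3), they do so only up to absolute constants, whose best values we have not determined. For an individual single input plant $P_1$, the best constant in $\dg(P_1,\cdot)\le C\,\dc(P_1,\cdot)$ can be much smaller than $\log(e/\mo(P_1))$. For instance, by Theorem~\ref{thm_comp}(2) it stays bounded for first order plants, however small their margin. It remains open to describe this constant in terms of $P_1$.
\end{remark}

\end{document}
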